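# The Price of Faithfulness in Rule Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The rules extracted from a Neural-LP model often derive few of its predictions, whereas a max-Neural-LP model is equivalent to its extracted rules. The two families perform similarly on benchmarks, but no guarantee relates them. We ask how closely a max-Neural-LP model can imitate a given Neural-LP model, and we determine the answer up to constant factors. Consider a model of fixed depth $L$ with threshold $\beta$, and facts for which each chain rule has at most $m$ matches. A random rounding of the parameters, which uses no data, yields a max-Neural-LP model of any chosen depth $L'\ge L$. On each fact whose score lies outside $(\beta/\Gamma,\beta]$, the two models agree with probability at least $1-\varepsilon$, where

$$\Gamma=\Theta_{L,\varepsilon}\left(m\Big(1+\frac{\log(m/\beta)}{\log L'}\Big)^{L-1}\right).$$

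In the worst case, no max-Neural-LP model of that depth achieves a smaller order of $\Gamma$, even if it is fitted to the test data. We also determine the worst-case cost in log-likelihood at equal depth, up to an additive term of $4L$. Neither bound depends on the number of predicates.

## 1 Introduction

Differentiable rule learners predict missing facts numerically and then offer Datalog rules as explanations. In Neural-LP (Yang, Yang, and Cohen 2017), the score of a fact is a weighted sum over all matches of all short chain rules. Tena Cucala, Cuenca Grau, and Motik (2022) showed that such a model need not be equivalent to any Datalog program. On many of their benchmarks, the extracted rules derived under 3% of the model's predictions. Two kinds of remedy have been studied.

*Extending the rule language* makes an exact translation possible. Wang et al. (2024) use rules with inequalities to capture DRUM (Sadeghian et al. 2019), a successor of Neural-LP. These rules list enough distinct paths to exceed the threshold, so they are no longer the short chains that the models were designed to learn.

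*Restricting the model* keeps the rules simple. Tena Cucala, Cuenca Grau, and Motik (2022) replace sums by maxima. The resulting max-Neural-LP models are equivalent to programs of chain rules and, when trained from scratch, are about as accurate as Neural-LP. Related restrictions exist for DRUM (Wang et al. 2024) and for graph neural networks (Morris, Tena Cucala, and Cuenca Grau 2025).

To our knowledge, the cost of the second remedy has only been measured experimentally. There is reason to expect it to be high. A maximum cannot count the matches of one rule, and it also cannot add up evidence from different rules. With $\delta$ predicates there are $\delta^L$ chain rules of length $L$ per head, so the sum can exceed the maximum by a factor of $\delta^L$ even when no rule matches twice.

In this paper, we ask whether every Neural-LP model is close to *some* max-Neural-LP model. After fixing notation in Section 2, we define closeness in Section 3 by means of a multiplicative margin below the threshold. We observe that standard rule extraction achieves no finite margin, and we state our main theorem, which gives the optimal margin for every target depth. We prove the upper bound in Section 4 and the lower bound in Section 5. For models of depth three, as used in the experiments mentioned above, the optimal margin at equal depth is $\Theta(m\log^2(m/\beta))$. In Section 6 we prove a counterpart for the training loss, which involves no margin.

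Our constructions build on the idea of recovering a sum from the maximum of randomly perturbed terms. Barvinok and Samorodnitsky (2007) and Hazan and Jaakkola (2012) perturb one coordinate at a time to estimate cardinalities and partition functions, and Papandreou and Yuille (2011) do so to sample. Our Lemma 1 applies the exponential representation of Li and El Gamal (2018) coordinate by coordinate, and Section 6 adapts arguments from the same literature. The main additions here are a rounding that converts extra depth into a smaller margin, and a matching lower bound that covers all choices of parameters rather than one perturbation scheme.

## 2 Background

**Rules and Examples.** A *dataset* is a finite set of facts over binary predicates $R_1,\dots,R_\delta$. We write $[\delta]=\{1,\dots,\delta\}$. Given a head predicate $R_h$, each *word* $\kappa=[k_1,\dots,k_n]\in[\delta]^n$ with $n\geq 0$ determines the *chain rule* $\rho_\kappa$:

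$$R_h(x_n,x_0)\leftarrow R_{k_n}(x_n,x_{n-1})\wedge\dots\wedge R_{k_1}(x_1,x_0).$$

Models have separate parameters for each head, and our constructions treat each head separately. We therefore omit the index $h$ from the parameters.

An *example* $q$ consists of a dataset $D$ and a fact $R_h(c,c')$ over the constants of $D$. A program *derives* $q$ if one round of rule application to $D$ produces this fact. Let $N_\kappa(q)$ be the number of substitutions for the variables of $\rho_\kappa$ that map its head to the fact and its body into $D$. With respect to a depth $L$, the *multiplicity* $m(q)$ is the largest $N_\kappa(q)$ over words of length at most $L$. Distributions of examples have finite support.

**Models.** A model $(\mathbf A,\mathbf B,\beta)$ of depth $L$ has a threshold $\beta$ and two kinds of weights:

- weights $a(k,\ell)$ for $k\in[\delta]$ and *layers* $1\le\ell\le L$; and
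- weights $b(\ell,\ell')$ for $0\le\ell'<\ell\le L+1$.

These are written $a_{h,k,\ell}$ and $b_{h,\ell,\ell'+1}$ by Tena Cucala, Cuenca Grau, and Motik (2022). All our models are *regular*, that is, the weights and the threshold are nonnegative. A model is *normalised* if $\sum_k a(k,\ell)=1$ and $\sum_{\ell'}b(\ell,\ell')=1$ for each relevant $\ell$. The softmax used by Neural-LP produces normalised models.

A *skeleton* of length $n$ is a sequence $\lambda=[\ell_0,\dots,\ell_n]$ with $0=\ell_0<\dots<\ell_n\le L$. There are $2^L$ skeletons in total. For $\kappa$ and $\lambda$ of the same length $n$, let

$$\pi(\lambda)=b(L+1,\ell_n)\prod_{i=1}^n b(\ell_i,\ell_{i-1}),\qquad \mu_\lambda(\kappa)=\prod_{i=1}^n a(k_i,\ell_i),\qquad \theta(\kappa,\lambda)=\pi(\lambda)\mu_\lambda(\kappa).$$

In a normalised model, $\pi$ is the law of a descending random walk from $L+1$ to $0$, and each $\mu_\lambda$ is a product distribution. Hence the values of $\theta$ sum to one.

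The *scores* of an example under a Neural-LP model $\mathcal M$ and a max-Neural-LP model $\mathcal N$ are, respectively,

$$s_{\mathcal M}(q)=\sum_{\kappa,\lambda}\theta(\kappa,\lambda)N_\kappa(q)\qquad\text{and}\qquad s_{\mathcal N}(q)=\max\{\theta(\kappa,\lambda)\mid N_\kappa(q)>0\},$$

where $\max\emptyset=0$. A model predicts an example if its score exceeds the threshold. These formulas agree with the recursive definitions of the models (Tena Cucala, Cuenca Grau, and Motik 2022, Propositions 1 and 3).

**Rule Extraction.** Standard extraction with threshold $\gamma$ returns each $\rho_\kappa$ such that $\theta(\kappa,\lambda)>\gamma$ for some $\lambda$. For a max-Neural-LP model $\mathcal N$, let $\mathcal R_{\mathcal N}$ be the program extracted at the model's own threshold. This program is *faithful*: it derives exactly the examples that $\mathcal N$ predicts (Theorem 3 of the same paper).

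## 3 Measuring the Price of Faithfulness

Throughout the paper, $L\ge2$, $0<\varepsilon<1/2$, $0<\beta\le1/2$, and $m$ is a positive integer. Constants hidden in asymptotic notation depend only on $L$ and $\varepsilon$.

Since exact agreement is impossible, we ask for rules that derive nearly all predictions and rarely derive a fact whose score is far below the threshold.

**Definition 1.** Let $\mathcal M$ be a Neural-LP model with threshold $\beta$, and let $\Gamma\ge1$. A program *errs on $q$ with margin $\Gamma$* if

- $s_{\mathcal M}(q)>\beta$ and the program does not derive $q$, or
- $s_{\mathcal M}(q)\le\beta/\Gamma$ and the program derives $q$.

Its *$\Gamma$-error* on a distribution $\mathcal Q$ is the probability of this event for $q\sim\mathcal Q$.

All our lower bounds use one family of examples. For nonempty $S\subseteq[\delta]^L$ and $j\ge1$, example $q(S,j)$ concerns the fact $R_1(c,c')$ with $c\ne c'$. For each $\kappa\in S$, its dataset contains $j$ paths from $c$ to $c'$ that spell the body of $\rho_\kappa$. All paths are disjoint apart from their endpoints. Thus $N_\kappa=j$ for $\kappa\in S$, and $N_\kappa=0$ for every other word of any length.

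The *uniform model* has $a(k,\ell)=1/\delta$ and $b(\ell,\ell-1)=1$, and its other weights are zero. It is normalised, and it gives $q(S,j)$ the score $j|S|/\delta^L$.

**Proposition 1.**

1. *For each $\Gamma\geq 1$, there are a normalised Neural-LP model of depth $L$ and threshold $\beta$, and a distribution of examples of multiplicity one, on which standard extraction has $\Gamma$-error at least $1/2$ for every extraction threshold.*
2. *For $1\le\Gamma<m$, there are such a model and a distribution of examples of multiplicity at most $m$ on which every constant-free Datalog program has $\Gamma$-error at least $1/2$.*

*Proof of Claim 1.* Take $\mathbf B$ from the uniform model, and let $a(1,\ell)=1$ for $\ell\ge2$. In the first layer, give $R_1$ the weight $w=\beta/(2\Gamma)$, and divide $1-w$ equally among enough other predicates that each receives less than $w$. Let $S=\{[1,\dots,1]\}$ and $S'=\{[k,1,\dots,1]\mid k\ge2\}$. Then $q(S,1)$ has score $w\le\beta/\Gamma$, and $q(S',1)$ has score $1-w>\beta$. An extracted program that derives the second example also derives the first. Give each example probability $1/2$. ∎

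*Proof of Claim 2.* Take the uniform model, and choose $\delta$ and $S$ with $\beta/m<|S|/\delta^L\le\beta/\Gamma$. Identifying the copies of each path maps $q(S,m)$ onto $q(S,1)$. As in Theorem 2 of Tena Cucala, Cuenca Grau, and Motik (2022), a constant-free program that derives the former also derives the latter. Again give each example probability $1/2$. ∎

Thus, counting forces a margin of $m$, and any finite margin requires more than a change of threshold.

**Definition 2.** For $L'\ge L$, let $\Gamma^*(L',m,\beta)$ be the infimum of all $\Gamma\ge1$ with the following property. For each signature, each normalised Neural-LP model of depth $L$ and threshold $\beta$, and each distribution of examples of multiplicity at most $m$, there is a max-Neural-LP model $\mathcal N$ of depth $L'$ such that $\mathcal R_{\mathcal N}$ has $\Gamma$-error at most $\varepsilon$.

**Theorem 1.** *For fixed $L$ and $\varepsilon$, and uniformly in $L'$, $m$, and $\beta$,*

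$$\Gamma^*(L',m,\beta)=\Theta(\Phi),\qquad\text{where}\qquad\Phi=m\Big(1+\frac{\log(m/\beta)}{\log L'}\Big)^{L-1}.$$

In particular, margin $O(m)$ is attainable exactly when $L'\ge(m/\beta)^{\Omega(1)}$. By Proposition 1, the worst-case margin of max-Neural-LP is then within a constant factor of that of arbitrary constant-free Datalog programs. The theorem follows from Theorems 2 and 3 below.

## 4 Rounding a Neural-LP Model

### 4.1 The Construction

The rounded model consists of $K$ independently perturbed copies of the original. The predicate weights in each copy are restricted to a geometric grid with ratio $G$. Let

$$g=\lceil4^L/\varepsilon\rceil\qquad\text{and}\qquad\gamma=\frac{\beta}{2^{L+1}gm}.$$

If $L'<Lg2^L$, let $G=2$ and $K=1$. Otherwise, let $G\ge2$ be the largest integer with $LgG^L\le L'$, and let $K=gG^L$. In both cases,

$$KL\le L'<Lg(G+1)^L\qquad\text{and}\qquad K\le gG^L.\tag{1}$$

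Let $\langle z\rangle$ be the least element of $\{1,G,G^2,\dots\}$ that is at least $z$. An exponential variable of rate zero is taken to be $\infty$, with $\langle\infty\rangle=\infty$ and $1/\infty=0$.

**Definition 3.** The *rounding* of a normalised Neural-LP model $\mathcal M$ is the following random max-Neural-LP model $\mathcal N$ of depth $L'$ and threshold $\gamma$. For $1\le j\le K$ and $1\le\ell\le L$, write $(j,\ell)$ for layer $(j-1)L+\ell$, and let $(j,0)=0$. Draw independent exponential variables $Z_{j,\ell,k}$ of rate $a(k,\ell)$, and set

$$\begin{aligned}
a'(k,(j,\ell))&=1/\langle Z_{j,\ell,k}\rangle, & b'((j,\ell),(j,\ell'))&=b(\ell,\ell')\quad\text{for }0\le\ell'<\ell,\\
b'(L'+1,(j,\ell))&=b(L+1,\ell)/j, & b'(L'+1,0)&=b(L+1,0).
\end{aligned}$$

All other weights are zero.

Each skeleton of positive weight stays within one copy, so the rules of $\mathcal R_{\mathcal N}$ have at most $L$ body atoms. More precisely, $\rho_\kappa\in\mathcal R_{\mathcal N}$ if and only if some copy $j$ and some skeleton $\lambda$ of $\mathcal M$, of the same length $n$ as $\kappa$, satisfy

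$$j\prod_{i=1}^n\langle Z_{j,\ell_i,k_i}\rangle<t_\lambda,\qquad\text{where }t_\lambda=\pi(\lambda)/\gamma.\tag{2}$$

### 4.2 Relating the Rounded Rules to the Original Model

We first show that a set of words of large total weight is likely to contain one word whose exponential variables have a small product.

**Lemma 1.** *Let $\mu=\mu_1\times\dots\times\mu_n$ be a product distribution on $[\delta]^n$, and let $S\subseteq[\delta]^n$ satisfy $\sigma=\mu(S)>0$. Let $Z_{i,k}$ be independent exponential variables of rate $\mu_i(k)$. As functions of these variables, one can define a word $[k_1,\dots,k_n]\in S$ and positive numbers $r_i$ and $E_i$ such that*

1. *$Z_{i,k_i}=r_iE_i$ for each $i$;*
2. *the $E_i$ are independent exponential variables of rate one, and they are independent of $(r_1,\dots,r_n)$; and*
3. *$\prod_i r_i=1/\sigma$, and $\mathbb E\prod_i(1+Z_{i,k_i})=\mathbb E\prod_i(1+r_i)\le2^n/\sigma$.*

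*Proof.* For a prefix $y$, let $f(y)$ be the probability that completing $y$ according to the remaining factors of $\mu$ gives a word in $S$. Thus $f([\,])=\sigma$.

Suppose that $y=[k_1,\dots,k_{i-1}]$ has been chosen with $f(y)>0$. Let $r(k)=f(yk)/f(y)$, so that $\sum_k\mu_i(k)r(k)=1$. Among all $k$ with $\mu_i(k)r(k)>0$, let $k_i$ minimise $Z_{i,k}/r(k)$. Let $E_i$ be this minimum, and let $r_i=r(k_i)$. Claim 1 is immediate. The final word has positive $f$, so it lies in $S$, and the product of the $r_i$ telescopes to $1/\sigma$.

Conditionally on the earlier steps, the variables $Z_{i,k}/r(k)$ are independent exponentials with rates $\mu_i(k)r(k)$. Their minimum therefore has rate one and is independent of the minimiser, which equals $k$ with probability $\mu_i(k)r(k)$. This probability depends on the earlier steps only through $y$. Hence the joint law of the word and the $E_i$ is the product of the law of the word and $n$ exponential laws. The $r_i$ are functions of the word, which proves Claim 2.

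Finally, $\mathbb E[1/r_i\mid k_1,\dots,k_{i-1}]\le\sum_k\mu_i(k)=1$. Successive conditioning gives

$$\mathbb E\prod_i(1+r_i)=\frac1\sigma\,\mathbb E\prod_i(1+1/r_i)\le\frac{2^n}{\sigma}.$$

The equality of the two expectations in Claim 3 follows from Claims 1 and 2. ∎

**Theorem 2.** *There is a margin $\Gamma=O(\Phi)$ such that, for each normalised Neural-LP model $\mathcal M$ of depth $L$ and threshold $\beta$, the rounding $\mathcal N$ has the following properties.*

1. *Each example $q$ with $s_{\mathcal M}(q)>\beta$ and $m(q)\le m$ is derived by $\mathcal R_{\mathcal N}$ with probability at least $1-\varepsilon$.*
2. *Each example $q$, of any multiplicity, is derived by $\mathcal R_{\mathcal N}$ with probability at most $\varepsilon\Gamma s_{\mathcal M}(q)/\beta$. The expected number of rules per head is at most $\varepsilon\Gamma/\beta$.*

*Proof of Claim 1.* Define the *count-free score*

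$$p(q)=\sum_{\kappa,\lambda:\ N_\kappa(q)>0}\theta(\kappa,\lambda),\qquad\text{so that}\qquad p(q)\le s_{\mathcal M}(q)\le m(q)\,p(q).\tag{3}$$

There are $2^L$ skeletons, so one of them, say $\lambda$ of length $n$, satisfies

$$\pi(\lambda)\,\sigma\ge p(q)/2^L,\qquad\text{where }S=\{\kappa\in[\delta]^n\mid N_\kappa(q)>0\}\text{ and }\sigma=\mu_\lambda(S).\tag{4}$$

Since $p(q)>\beta/m$, we have $t_\lambda>2g/\sigma$. It suffices to find a word of $S$ that satisfies (2). If $n=0$, the empty word does so with $j=1$. Assume from now on that $n\ge1$.

Suppose first that $K=1$, so $G=2$ and $\langle z\rangle\le2(1+z)$. Apply Lemma 1 to the variables $Z_{1,\ell_i,k}$. For the resulting word, the left-hand side of (2) has expectation at most $4^n/\sigma$. By Markov's inequality, (2) fails with probability at most $4^L/(2g)\le\varepsilon$.

Now suppose that $K=gG^L$. Let

$$d=\max\{0,\lceil\log_G(1/\sigma)\rceil-n\}\qquad\text{and}\qquad v=G^d,$$

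so that $G^{-n}\le v\sigma\le1$. Call copy $j$ *successful* if some word of $S$ satisfies $\prod_i\langle Z_{j,\ell_i,k_i}\rangle\le v$.

Apply Lemma 1 in copy $j$, and condition on $r_1,\dots,r_n$. The nonnegative integer $\sum_i\lfloor\log_G(1+r_i)\rfloor$ exceeds $\log_G(1/\sigma)-n$, so it is at least $d$. We can thus choose integers $e_i\ge0$ with sum $d$ and $G^{e_i}\le1+r_i$. If $E_i\le G^{e_i}/(1+r_i)$ for all $i$, then $\langle r_iE_i\rangle\le G^{e_i}$ for all $i$, and the copy is successful. Using $1-\exp(-z)\ge z/2$ on $[0,1]$ and then Jensen's inequality, we obtain

$$\Pr[\text{copy }j\text{ is successful}]\ \ge\ \frac{v}{2^n}\,\mathbb E\prod_i\frac1{1+r_i}\ \ge\ \frac{v\sigma}{4^n}.$$

Let $J=\lceil g/(v\sigma)\rceil$. Then $J\le K$ and $Jv\le2g/\sigma<t_\lambda$, so a successful copy among the first $J$ yields (2). The copies are independent, so all $J$ fail with probability at most $\exp(-g/4^L)\le\exp(-1/\varepsilon)\le\varepsilon$. ∎

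*Proof of Claim 2.* Let $H=1+\log_G(1/\gamma)$ and $C=L+\log_2g+3$. We show that, for all $\kappa$ and $\lambda$ of the same length $n$,

$$\Pr[\text{(2) holds for some }j]\le CH^{L-1}\,\theta(\kappa,\lambda)/\gamma.\tag{5}$$

Write $t=t_\lambda$, and note that $t\le1/\gamma$. For $n=0$, the event is $t>1$, and (5) is immediate. Let $n\ge1$, and consider nonnegative integers $e_1,\dots,e_n$ with sum $d$.

An exponential variable of rate $a$ is at most $z$ with probability at most $az$. Hence, in a given copy, the probability that $\langle Z_{j,\ell_i,k_i}\rangle=G^{e_i}$ for all $i$ is at most $\mu_\lambda(\kappa)G^d$. This event yields (2) only if $G^d<t$, and only in at most $\min\{K,t/G^d\}$ of the copies. For each such $d$, there are at most $(d+1)^{n-1}\le H^{L-1}$ choices of the $e_i$. The probability in (5) is therefore at most

$$\mu_\lambda(\kappa)\,H^{L-1}\sum_{d\ge0:\ G^d<t}\min\{KG^d,t\}.$$

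The terms with $KG^d<t$ form a geometric series with sum at most $2t$. The remaining terms equal $t$ and satisfy $t/K\le G^d<t$. By (1), their number is at most $1+\log_GK\le1+L+\log_2g$. The whole sum is thus at most $Ct$, which proves (5).

Now let

$$\Gamma=\frac{CH^{L-1}\beta}{\gamma\varepsilon}=\frac{2^{L+1}gC}{\varepsilon}\,mH^{L-1}.$$

Summing (5) over the pairs with $N_\kappa(q)>0$ bounds the probability of deriving $q$ by $\varepsilon\Gamma p(q)/\beta\le\varepsilon\Gamma s_{\mathcal M}(q)/\beta$. Summing over all pairs bounds the expected number of rules by $\varepsilon\Gamma/\beta$. Finally, (1) and $G+1\le G^2$ imply $\log L'\le(\log_2(Lg)+2L)\log G$. Hence $H=O(1+\log(m/\beta)/\log L')$, and so $\Gamma=O(\Phi)$. ∎

By Theorem 2, the rounded program errs with probability at most $\varepsilon$ on each example of multiplicity at most $m$. For any distribution of such examples, some outcome of the rounding therefore has $\Gamma$-error at most $\varepsilon$. This proves the upper bound of Theorem 1.

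Intuitively, a prediction may rest on many light rules, and the rounding promotes a random sample of them. The model can only promote predicates layer by layer, so it promotes whole products of predicate sets at once. It must do so for each way of dividing the sample size among the $L$ positions, and there are about $H^{L-1}$ such ways. Additional copies allow a coarser grid, which reduces this number.

## 5 Optimality of the Rounding

One might hope to avoid this overhead by training the max-Neural-LP model on the examples, or by sharing layers between copies. Neither improves the order of the margin.

**Theorem 3.** *For each $L'\ge L$ and $\Gamma\ge1$, there are a normalised Neural-LP model of depth $L$ and threshold $\beta$, and a distribution $\mathcal Q$ of examples of multiplicity at most $m$, with the following property. If $\mathcal R_{\mathcal N}$ has $\Gamma$-error at most $\varepsilon$ on $\mathcal Q$ for some max-Neural-LP model $\mathcal N$ of depth $L'$, then $\Gamma=\Omega(\Phi)$.*

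*Proof.* Define

$$\eta=1-2\varepsilon,\qquad u=\lceil4L/\eta\rceil,\qquad Y=uL',\qquad W=Y^2+1,$$

$$P=\lceil m/\beta\rceil-1,\qquad V=\lceil\Gamma/\beta\rceil,\qquad J=\Big\lfloor\frac{\log_WP}{L-1}\Big\rfloor,\qquad\delta=PVW^J.$$

Then $m/(2\beta)\le P<m/\beta$ and $V\le2\Gamma/\beta$. We use the uniform model. Distribution $\mathcal Q$ draws a negative or a positive example, each with probability $1/2$.

- A *negative* example is $q(S,1)$, where $S\subseteq[\delta]^L$ is a uniformly random set of size $\delta^L/V$. Its score is $1/V\le\beta/\Gamma$.
- For a *positive* example, draw a *shape* $\mathbf e\in\{0,\dots,J\}^{L-1}$ uniformly. Let $d_i=W^{e_i}$ for $i<L$, and let $d_L=P/\prod_{i<L}d_i\ge1$. Draw independent uniformly random sets $S_i\subseteq[\delta]$ of size $\delta/d_i$. The example is $q(S,m)$ for $S=S_1\times\dots\times S_L$. Its score is $m/P>\beta$.

All these sizes are positive integers by the choice of $\delta$. We will use the fact that a uniformly random subset of density $z$ misses $n$ fixed elements with probability at most $(1-z)^n\le\exp(-zn)$.

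Let $\mathcal N$ be as in the statement, with weights $a'$ and $\theta'$. Let $F$ be the set of words $\kappa$ of length $L$ such that $\rho_\kappa$, with head $R_1$, belongs to $\mathcal R_{\mathcal N}$. The program derives $q(S,j)$ exactly when $S$ meets $F$. Let $\alpha_+$ and $\alpha_-$ be the probabilities of this event for positive and negative examples. The error bound says that $\alpha_+-\alpha_-\ge\eta$. In particular, $\eta\le1-\alpha_-\le\exp(-|F|/V)$, so

$$|F|\le V\ln(1/\eta).\tag{6}$$

We next show that different shapes need different words of $F$. In each of the $L'$ layers of $\mathcal N$, rank the predicates $1,2,\dots$ by decreasing weight $a'$, breaking ties arbitrarily. Let $\mathrm{rk}(k)$ be the smallest rank that $k$ has in any layer. For each shape $\mathbf e$, let

$$F_{\mathbf e}=\{\kappa\in F\mid W^{e_i}/Y\le\mathrm{rk}(k_i)\le YW^{e_i}\text{ for all }i<L\}.$$

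These sets are pairwise disjoint because $W>Y^2$.

Fix a shape $\mathbf e$. For $i<L$, call $S_i$ *typical* if

- (a) it contains no $k$ with $\mathrm{rk}(k)<d_i/Y$, and
- (b) for every layer, it contains a predicate of rank at most $Yd_i$ in that layer.

At most $L'd_i/Y$ predicates satisfy $\mathrm{rk}(k)<d_i/Y$, and each belongs to $S_i$ with probability $1/d_i$. Thus (a) fails with probability at most $1/u$. Condition (b) is automatic if $Yd_i\ge\delta$, and otherwise it fails with probability at most $L'\exp(-Y)\le1/u$. Hence $S_1,\dots,S_{L-1}$ are all typical except with probability at most $2L/u\le\eta/2$.

Suppose that they are all typical and that $S$ contains some $\kappa\in F$. Choose a skeleton $\lambda=[\ell_0,\dots,\ell_L]$ of $\mathcal N$ for which $\theta'(\kappa,\lambda)$ exceeds the threshold of $\mathcal N$. For each $i<L$, replace $k_i$ by the element of $S_i$ with the smallest rank in layer $\ell_i$. The new word is in $S$ because $S$ is a product. It is in $F$ because all factors of $\theta'$ are nonnegative and none has decreased. By (a) and (b), it is in $F_{\mathbf e}$.

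Given the shape, each fixed word belongs to $S$ with probability $1/P$. So $S$ meets $F$ with probability at most $\eta/2+|F_{\mathbf e}|/P$. Averaging over shapes and using disjointness gives

$$\eta\le\alpha_+\le\frac\eta2+\frac{|F|}{P(J+1)^{L-1}}.\tag{7}$$

Combining (6) and (7) with the bounds on $P$ and $V$, we obtain

$$\Gamma\ge\frac{\eta}{8\ln(1/\eta)}\,m\,(J+1)^{L-1}.$$

Finally, $J+1\ge\max\{1,\log_WP/(L-1)\}$, while $\log W=O(\log L')$ and $\log P\ge\log(m/\beta)-\log2$. Therefore $J+1=\Omega(1+\log(m/\beta)/\log L')$, as required. ∎

This completes the proof of Theorem 1. The negative examples limit how many rules the program may contain, and the positive examples require about $m/\beta$ rules for a typical shape. These rules cannot be reused for other shapes, because the model can order the predicates in only $L'$ ways.

## 6 The Price in Training Loss

Both families are trained by maximising the log-likelihood of positive examples, so we now compare them on this objective. For a model of either kind, let

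$$\mathrm{loss}(\mathcal M,\mathcal Q)=\mathbb E_{q\sim\mathcal Q}[-\ln s_{\mathcal M}(q)].$$

For a Neural-LP model, the *count-free loss* is $\Lambda=\mathbb E_{q\sim\mathcal Q}[-\ln p(q)]$. When $\Lambda$ is finite, (3) gives

$$\mathrm{loss}(\mathcal M,\mathcal Q)\le\Lambda\le\mathrm{loss}(\mathcal M,\mathcal Q)+\mathbb E_{q\sim\mathcal Q}[\ln m(q)].$$

The next theorem is a layered analogue of the logarithmic overhead in one-shot channel simulation (Harsha et al. 2010). The upper bound uses the power-law weights of Li and El Gamal (2018). That a logarithmic term is needed in channel simulation was shown by Braverman and Garg (2014).

**Theorem 4.** *Let $\Psi(\Lambda)=\Lambda+L\ln(1+\Lambda/L)$.*

1. *For each normalised Neural-LP model of depth $L$ and each $\mathcal Q$ with finite count-free loss $\Lambda$, some normalised max-Neural-LP model of depth $L$ has loss at most $\Psi(\Lambda)+4L$.*
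2. *For each $m$, there are such pairs $(\mathcal M,\mathcal Q)$, with examples of multiplicity $m$ and with $\Lambda=\mathrm{loss}(\mathcal M,\mathcal Q)+\ln m$ arbitrarily large, on which every normalised max-Neural-LP model of depth $L$ has loss at least $\Psi(\Lambda)-4L$.*

*Proof of Claim 1.* Let $\xi=L/(L+\Lambda)\le1$. Draw independent exponential variables $Z_{\ell,k}$ of rate $a(k,\ell)$. Model $\mathcal N$ keeps $\mathbf B$ and uses

$$a'(k,\ell)=\frac{(1+Z_{\ell,k})^{-1-\xi}}{C_\ell},\qquad\text{where}\qquad C_\ell=\sum_k(1+Z_{\ell,k})^{-1-\xi}.$$

The density of $Z_{\ell,k}$ is at most $a(k,\ell)$, so $\mathbb E\,C_\ell\le\int_0^\infty(1+z)^{-1-\xi}\,dz=1/\xi$.

For each example $q$, choose $\lambda$, $S$, and $\sigma$ as in (4), and consider the word given by Lemma 1. By Jensen's inequality,

$$\mathbb E[-\ln s_{\mathcal N}(q)]\le-\ln\pi(\lambda)+(1+\xi)\ln\frac{2^n}{\sigma}+n\ln\frac1\xi\le(1+\xi)\ln\frac{4^L}{p(q)}+L\ln\frac1\xi.$$

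The average of the right-hand side over $\mathcal Q$ is $\Psi(\Lambda)+\xi\Lambda+(1+\xi)L\ln4$. This is at most $\Psi(\Lambda)+4L$, since $\xi\Lambda\le L$ and $2\ln4<3$. Hence some outcome of the $Z_{\ell,k}$ meets the bound. ∎

*Proof of Claim 2.* For an integer $J\ge0$, take the uniform model with $\delta=2^{J+1}$. Independently for each $i\le L$, draw $e_i$ uniformly from $\{0,\dots,J\}$, and then draw a uniformly random set $S_i\subseteq[\delta]$ of density $2^{-e_i}$. The example is $q(S_1\times\dots\times S_L,m)$. Then $\Lambda=LJ(\ln2)/2$, and $\mathrm{loss}(\mathcal M,\mathcal Q)=\Lambda-\ln m$.

A normalised max-Neural-LP model of depth $L$ has only one skeleton of length $L$, so its score is at most $\prod_i\max_{k\in S_i}a'(k,i)$. Fix $i$, rank the predicates by decreasing weight in layer $i$, and let $X$ be the smallest rank in $S_i$. The weights in this layer sum to one. By Gibbs' inequality, $\mathbb E[-\ln\max_{k\in S_i}a'(k,i)]$ is therefore at least the entropy of $X$.

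Given $e_i=d$, the predicate of rank $x$ lies in $S_i$ with probability $2^{-d}$. If it does, the rest of $S_i$ has density at least $2^{-d-1}$ among the other predicates, because $|S_i|\ge2$. Writing $y_d=x2^{-d-1}$, we get

$$\Pr[X=x\mid e_i=d]\le2^{-d}(1-2^{-d-1})^{x-1}\le\frac4x\,y_d\exp(-y_d).$$

Since $\sum_dy_d\exp(-y_d)\le\sum_d\min\{y_d,1/y_d\}\le4$, it follows that $\Pr[X=x]\le16/((J+1)x)$. The entropy of $X$ is thus at least $\mathbb E\ln X+\ln(J+1)-\ln16$.

Moreover, $\Pr[X\le z\mid e_i=d]\le z2^{-d}$ for all $z>0$. So, given $e_i=d$, variable $X$ stochastically dominates a uniform variable on $[0,2^d]$. Averaging over $d$ gives $\mathbb E\ln X\ge J(\ln2)/2-1$.

Summing over $i$, the loss is at least $\Lambda+L\ln(J+1)-(1+\ln16)L$. This is at least $\Psi(\Lambda)-4L$, since $J\ge\Lambda/L$ and $\ln16<3$. ∎

Thus, the two abilities that max-Neural-LP gives up have separate costs. Losing the ability to count matches costs at most the average logarithm of the multiplicity. Losing the ability to add up different rules costs $L\ln(1+\Lambda/L)\pm4L$ in the worst case, however many rules contribute.

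## 7 Conclusion and Future Work

We have shown that every normalised Neural-LP model can be rounded, without data or retraining, to a model with a faithful program of chain rules. With any prescribed constant probability, this program derives a given prediction of bounded multiplicity and omits a given fact whose score lies below the margin. The margin has optimal order at every target depth, and a similar rounding is nearly optimal for the training loss in the worst case.

Our results are worst-case bounds, and we have not evaluated the rounding experimentally. The constants in Theorem 2 are large, and the optimal dependence of the margin on $L$ and $\varepsilon$ remains open. It would also be useful to know whether a rounded model is a good starting point for training max-Neural-LP, and what guarantees survive when both models are iterated to a fixpoint.
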